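# Decoding of Threshold Functions with Small Coefficients and Few Variables on the Integer Points of a Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask whether a simple threshold function can be decoded cheaply on the integer points of a complicated polytope. Let the dimension $n\ge2$ be fixed and let the polytope be given by $m$ inequalities. Suppose it is known that the threshold inequality has integer coefficients, the constant term included, of absolute value at most $\beta$. A polynomial algorithm is given that asks $O(m^{\lfloor n/2\rfloor}\log^{n-1}\beta)$ questions, however large the coefficients of the polytope are. If it is also known that at most $d$ variables occur, $2\le d\le n$, then $O(m^{\lfloor n/2\rfloor}\log^{d-1}\beta\,(\log\log\beta)^{\nu(n)})$ questions suffice. For $\beta$ large in terms of $m$, the first bound is optimal in the worst case, and the second is optimal up to its last factor. That factor cannot be removed: $\nu(n)$ must tend to infinity with $n$.

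## 1. INTRODUCTION

Suppose that objects are described by $n$ integer features, that the possible combinations of features are the integer points of a polytope $P$, and that a hyperplane splits the objects into two patterns. An expert names the pattern of any object we present. The task, called decoding, is to recover the classification from as few answers as possible.

For fixed $n$, Shevchenko and Zolotykh [1] solved this problem in polynomial time with $O(m^{\lfloor n/2\rfloor}\log^n\alpha)$ questions, where $P$ is given by $m$ inequalities with integer coefficients bounded by $\alpha$. A general halving argument [2] saves a factor $\log(m\log\alpha)$ if running time is disregarded. In the worst case $\Omega(m^{\lfloor n/2\rfloor}\log^{n-1}\alpha)$ questions are needed, since the convex hull of the integer points can have that many vertices (see [3, 4]). On the cube $\{0,\dots,k-1\}^n$, the worst-case number of values needed to certify a function is $\Theta(\log^{n-2}k)$ [5].

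All these estimates measure the collection of objects. A classification rule, however, may have small coefficients and use few features. *If the rule is simple, how much does the complexity of the polytope still matter?* On a cube one can set the unused variables to zero and stay near the origin, and small weights have been studied there for growing $n$ [6]. A polytope may be a long thin body far from the origin. Moreover, the projection of its integer points onto a few coordinates need not be the set of integer points of any convex body. We have not found this question in the literature.

We show that $\alpha$ does not matter at all. If the coefficients of the rule are known to be integers bounded by $\beta$, then

$$O\big(m^{\lfloor n/2\rfloor}\log^{n-1}\beta\big)\tag{1}$$

questions suffice. If the rule is also known to use at most $d\ge2$ features, without their being named, then

$$O\big(m^{\lfloor n/2\rfloor}\log^{d-1}\beta\,(\log\log\beta)^{\nu(n)}\big)\tag{2}$$

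questions suffice (Theorem 2). The special case $\beta=\alpha^{O(1)}$ of (1) covers all threshold functions and improves [1] by a factor $\log\alpha$.

The unused features do matter, in two ways. For $\beta$ large in terms of $m$, some polytopes require $\Omega(m^{\lfloor n/2\rfloor}\log^{d-1}\beta)$ questions (Theorem 3). Less expectedly, no single power of $\log\log\beta$ in (2) serves for all $n$, even when $d=2$ (Theorem 4). The least possible $\nu(n)$ is not determined here.

The upper bounds rest on a fact about integer programming (Theorem 1). Over any real polytope with $m$ facets, one set of integer points of size (1) contains an optimum for every integer objective with coefficients bounded by $\beta$. This strengthens the vertex bounds of Shevchenko [7], Cook et al. [8] and Chirkov (see [4]), which depend on the size of the polytope or of its constraint matrix.

Several tools are borrowed. The descent through lattice subspaces follows Lenstra [9] and, for families of right-hand sides, Kannan [10]. Circuits are used as in the proximity theorem of [11]. Lemma 1 is close in spirit to the decomposition of Frank and Tardos [12]. The reflection $2x-y$ comes from [7, 13], and centroids as hypotheses from [1, 14]. The lower bounds use Veselov's averaging over congruences (see [4]) and, like [15], lattices of number fields.

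## 2. DEFINITIONS AND NOTATION

The dimension is fixed, logarithms are binary, $\alpha\ge2$ and $\beta\ge4$. We write $X\asymp Y$ if the ratio lies between two positive constants. For a polytope $P\subset\mathbb R^n$ put $M(P)=P\cap\mathbb Z^n$.

A vector $u=(u_0,\dots,u_n)$ is identified with the function $u(x)=u_1x_1+\dots+u_nx_n-u_0$. It *represents* $f:M(P)\to\{0,1\}$ if $f(x)=0$ exactly when $u(x)\le0$. The class $F_d(P,\beta)$ consists of the functions represented by integer vectors with all $|u_i|\le\beta$ and with at most $d$ of $u_1,\dots,u_n$ nonzero. To *decode* $f$ is to find a representing vector, given $P,d,\beta$ and an oracle for $f$ on $M(P)$.

We use three known facts.

- **(A)** If $P$ has integer coefficients bounded by $\alpha$, every threshold function on $M(P)$ is represented by an integer vector with entries $\alpha^{O(1)}$ [1, Lemma 2].
- **(B)** An $n$-polytope with $m$ facets has a triangulation with $O(m^{\lfloor n/2\rfloor})$ simplexes (Chirkov; see [5, Lemma 1]).
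- **(C)** For a rational polytope in fixed dimension, the following take polynomial time: finding an integer point [9], listing the vertices of the hull of the integer points (see [4]), and finding the centroid [1, Lemma 7].

For a finite set $G$ of linear forms, take for each $c\in G$ the lexicographically first minimizer of $c$ on $M(P)$. The set of these points is denoted by $N(P,G)$; it is empty if $M(P)$ is. For affine functions we use their linear parts.

Let $h\ge1$. A subset of a real vector space is *$h$-small* if it lies in a progression

$$\{z_1y_1+\dots+z_ry_r:\ z_i\in\mathbb Z,\ |z_i|\le2^{O(h)}\},\qquad r=O(1),$$

with arbitrary generators $y_i$. In statements about small sets, the constants in the conclusion depend only on the dimension and on the constants in the hypothesis. Such statements will be applied only a bounded number of times in succession.

A $1$-small set has $O(1)$ elements. Unions and Cartesian products of $O(1)$ $h$-small sets are $h$-small. So are their images under real polynomial maps of bounded degree, since the monomials in $z$ serve as new coefficients.

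A set in $\mathbb R^n$ is *$h$-small modulo* a subspace $V$ if its image in $\mathbb R^n/V$ is $h$-small. Smallness modulo $V$ and modulo $V'$ implies smallness modulo $V\cap V'$, because $\mathbb R^n/(V\cap V')$ embeds in the product of the two quotients.

An $h$-small set of integer points admits integer generators. Indeed, the coefficient vectors $z$ of its points generate a sublattice of $\mathbb Z^r$, which has a basis of vectors of length $2^{O(h)}$. The images of the basis vectors are integer, and by Cramer's rule the vectors $z$ have coordinates $2^{O(h)}$ in this basis.

Finally, a set of real numbers is *$h$-clustered* if the logarithms of its nonzero absolute values are covered by $O(1)$ intervals of length $O(h)$. Its nonzero elements can then be split into $O(1)$ parts, in each of which the absolute values differ by a factor at most $2^{h/2}$.

## 3. AUXILIARY RESULTS

**Lemma 1.** An $h$-small set of real numbers is $h$-clustered.

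**Proof:** Write its elements as $y(z)=\sum z_iy_i$. Order the vectors $z$ by nondecreasing $|y(z)|$, and mark those outside the linear span of their predecessors. At most $r$ vectors are marked. Given $z\ne0$, let $z'$ be the last marked vector not after $z$. By Cramer's rule, $z$ is a combination of the marked vectors up to $z'$ with coefficients $2^{O(h)}$. Hence $|y(z')|\le|y(z)|\le2^{O(h)}|y(z')|$. ∎

**Lemma 2.** Let $B=-B$ be a convex body in $\mathbb R^n$. Then $2^hB\cap\mathbb Z^n$ is $h$-small modulo $\operatorname{span}(B\cap\mathbb Z^n)$.

**Proof:** Let independent integer vectors $y_1,\dots,y_n$ attain the successive minima $\lambda_1,\dots,\lambda_n$ of $B$, and let $D$ be their determinant. An integer vector $y\in2^hB$ equals $\sum D_i\,(y_i/D)$, where the integer $D_i$ is the determinant with $y$ in place of $y_i$. Comparing $B$ with an inscribed cross-polytope and using Minkowski's second theorem, we get

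$$|D_i|\le n!\,2^{-n}\operatorname{vol}(B)\,2^h\prod_{j\ne i}\lambda_j\le n!\,2^h/\lambda_i .$$

The terms with $\lambda_i\le1$ vanish in the quotient. ∎

In Lemmas 3–6, $S$ is a polytope given by $l=O(1)$ real inequalities $s_i(x)\ge0$, and $M(S)\ne\emptyset$. The linear part of $s_i$ is $\ell_i$. Relaxing the inequalities slightly, we may assume that all $s_i$ are positive on $M(S)$.

A linear form $c$ is *generic* if it vanishes at no nonzero integer vector. It then has a unique minimizer $x_c$ on $M(S)$. For a rational subspace $V$ define

$$K_c(V)=\{x\in S\cap(x_c+V):\ cx\le cx_c\},\qquad \tau_{c,i}(V)=\max_{K_c(V)}s_i,$$

$$B_c(V)=\{y\in\mathbb R^n:\ |\ell_i(y)|\le\tau_{c,i}(V)\text{ for all }i\},$$

$$\Phi_{c,h}(V)=V\cap\operatorname{span}\big(2^{-h}B_c(V)\cap\mathbb Z^n\big).$$

The subspace $\Phi_{c,h}(V)$ is nondecreasing in $V$ and nonincreasing in $h$. None of these objects changes when $c$ is multiplied by a positive number. Put $h_0=\lceil\log(nl)\rceil$.

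**Lemma 3.** If $V\ne0$ and $h\ge h_0$, then $\Phi_{c,h}(V)\ne V$.

**Proof:** Otherwise $V$ lies in the span of independent integer vectors $y_j\in2^{-h}B_c(V)$. Choose their signs so that $cy_j<0$. Let $z$ be the average of $l$ points maximizing $s_1,\dots,s_l$ on $K_c(V)$, and write $z=x_c+\sum\xi_jy_j$. The integer point $x=x_c+\sum(\lfloor\xi_j\rfloor+1)y_j$ satisfies

$$s_i(x)\ge(1/l-n2^{-h})\,\tau_{c,i}(V)\ge0,\qquad cx<cz\le cx_c .$$

This contradicts the definition of $x_c$. ∎

Consider the lines that are cut out of $V$ by subsets of the equations $\ell_i=0$. Choose a nonzero vector on each of them, and call these $O(1)$ vectors the *circuits* of $V$. Every $y\in V$ is a sum of at most $n$ multiples $y_j$ of circuits such that each $\ell_i(y_j)$ is zero or has the sign of $\ell_i(y)$. This is Carathéodory's theorem for the pointed cone defined by these sign conditions.

**Lemma 4.** Let $G$ be a finite set of generic forms. Suppose that $\{x_c:c\in G\}$ is $h$-small modulo $V$, and that $\{ce:c\in G\}$ is $h$-clustered for every circuit $e$ of $V$. Then $G$ splits into $O(1)$ parts, each containing a form $c^*$ such that the points $x_c$ of that part are $h$-small modulo $\Phi_{c^*,h}(V)$.

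**Proof:** Let $v_c$ be a vertex of $S\cap(x_c+V)$ minimizing $c$. It is determined in $x_c+V$ by $\dim V$ of the equations $s_i=0$. Split $G$ according to this set of equations. Within a part, $v_c$ is a fixed affine function of $x_c$ modulo $V$, so the numbers $s_i(v_c)$ are $h$-clustered by Lemma 1. After a further splitting, any two forms of a part satisfy

$$s_i(v_c)\le2^hs_i(v_{c'}),\qquad |ce|\le2^h|c'e|\tag{3}$$

for all $i$ and all circuits $e$. In each part choose $c^*$ with the largest gap $\delta_c=c(x_c-v_c)$. We mark its data with an asterisk.

For any $c$ in the part, write $x_c-v_c=\sum y_j$ as above. Each $s_i(v_c+y_j)$ lies between $s_i(v_c)$ and $s_i(x_c)$, so $v_c+y_j\in S$. By the choice of $v_c$, all $cy_j$ are nonnegative, and therefore $cy_j\le\delta_c\le\delta^*$. Now (3) gives

$$s_i(v^*+2^{-h}y_j)\ge2^{-h}s_i(v_c+y_j)\ge0,\qquad c^*(2^{-h}y_j)\le\delta^*.$$

Thus both $v^*$ and $v^*+2^{-h}y_j$ lie in $K_{c^*}(V)$, whence $|\ell_i(y_j)|\le2^h\tau_i^*$. It follows that $0\le s_i(x_c)\le(n+1)2^h\tau_i^*$, and so

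$$x_c-x^*\in(n+1)2^hB_{c^*}(V).$$

Apply Lemma 2 to the body $2^{-h}B_{c^*}(V)$ and combine the result with smallness modulo $V$. ∎

**Lemma 5.** If $G$ is an $h$-small set of generic forms, then $\{x_c:c\in G\}$ is $h$-small.

**Proof:** We may assume $h\ge h_0$. By Lemma 1, the condition on circuits in Lemma 4 holds for every $V$. Start with $V=\mathbb R^n$ and apply Lemma 4 repeatedly to the resulting parts. By Lemma 3, every part reaches $V=0$ after at most $n$ steps. ∎

The coefficients of $S$ play no role in Lemma 5, and this is what removes $\alpha$ from the estimates. The next lemma is needed only for (2).

**Lemma 6.** Let $M(S)\subset[-2^L,2^L]^n$ with $L\ge2$, and let $\pi:\mathbb R^n\to\mathbb R^d$ be linear. Then $Q=\operatorname{conv}\pi M(S)$ has $O(L^{d-1}\log^{O(1)}L)$ vertices.

**Proof:** We may assume $\dim Q=d\ge1$.

a) We attach to each vertex $q_0$ of $Q$ a tuple of points that determines its own objective forms. Choose faces $\{q_0\}=Q_0\subset\dots\subset Q_d=Q$ with $\dim Q_j=j$. Let $g_j$ be an inner normal of $Q_{j-1}$ within $Q_j$. Minimizing $g_d,\dots,g_1$ in turn over $Q$ leads to $q_0$. With $-g_i$ in place of $g_i$, it leads to a vertex $q_i\in Q_i\setminus Q_{i-1}$.

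Up to positive factors, the $g_j$ are the Gram–Schmidt vectors of $q_1-q_0,\dots,q_d-q_0$. Scale them by Gram determinants so that they are polynomials in $q_0,\dots,q_d$. Fix a nonzero $p_0\in\mathbb R^d$ and put, for $i=0,\dots,d$,

$$\gamma_i=\sum_{j=1}^d\pm\varepsilon^{d-j}g_j,\qquad c_iy=\gamma_i\cdot\pi y+(\gamma_0\cdot p_0)\,\tilde cy .$$

The minus sign is taken only for $j=i$. The number $\varepsilon$ and the form $\tilde c$ are common to all vertices.

All bodies $B_c(V)$ lie in one bounded set, so the operators $\Phi$ can produce only finitely many subspaces from $\mathbb R^n$. Take $\varepsilon>0$ small, and then $\tilde c$ small and in general position. Then $\gamma_0\cdot p_0\ne0$, the forms $c_i$ are generic, and $\pi x_{c_i}=q_i$. Moreover, for each circuit $e$ of each of these subspaces,

$$|c_ie|\asymp|\gamma_0\cdot p(e)|\ne0,\tag{4}$$

where $p(e)=\pi e$ if $\pi e\ne0$, and $p(e)=(\tilde ce)p_0$ otherwise. Indeed, in the first case the last nonzero term of $\gamma_i\cdot\pi e$ dominates.

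It suffices to count the tuples $X=(x_{c_0},\dots,x_{c_d})$. Note that $\gamma_0$ and all $c_i$ are fixed polynomials in $X$ of bounded degree.

b) Let $\mathcal V_h(X)$ be the list of iterates $\Phi_{c_i,h}^j(\mathbb R^n)$ for $0\le i\le d$ and $0\le j\le n$. Every entry is nonincreasing in $h$. Let $h$ run through $h_0,2h_0,4h_0,\dots$ up to the first value that is at least $L$. The list changes at most $(d+1)n^2$ times. At the cost of a factor $\log^{O(1)}L$, we may therefore assume that the changes occur at the same places for all tuples.

c) *Suppose that a set of tuples is $H$-small and that $\mathcal V_H(X)=\mathcal V_h(X)$ for each of them, where $h_0\le h\le H/2$. Then it splits into $O((H/h)^{d-1})$ sets that are $h$-small.*

First we split it into $O(1)$ parts on which the list is constant. Suppose an entry $V=\Phi^j_{c_i,H}(\mathbb R^n)$ is already constant. Each $\tau_{c_i,k}(V)$ is the positive value of a linear program. By Cramer's rule it is one of $O(1)$ fixed ratios of polynomials in $X$ of bounded degree. By Lemma 1, we can split so that these values vary by a factor at most $2^{H/2}$. For two tuples of one part we then have

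$$\Phi_{c_i,H}(V)\subseteq\Phi_{c_i',H/2}(V)=\Phi_{c_i',H}(V).$$

By symmetry the next entry is constant too.

Now fix the list, and let $e$ range over the circuits of its entries. By Lemma 1, the ratios $|\gamma_0\cdot p(e)|/|\gamma_0\cdot p_0|$ are $H$-clustered. Each is therefore determined to within a factor $2^h$ by the signs at $\gamma_0$ of $O(H/h)$ linear forms $\gamma\cdot(p(e)\pm2^{kh}p_0)$, $k\in\mathbb Z$. That many homogeneous forms on $\mathbb R^d$ have $O((H/h)^{d-1})$ sign patterns.

Fix a pattern and divide each $c_i$ by $|\gamma_0\cdot p_0|$. By (4), the values $c_ie$ are now $h$-clustered. For each $i$, apply Lemma 4 successively to the common subspaces $\Phi^j_{c_i,h}(\mathbb R^n)$. They end in $0$ by Lemma 3. So the points $x_{c_i}$, and hence the tuples, form $h$-small sets.

d) The set of all tuples is $L$-small. The scales in b) form $O(1)$ runs on which the lists do not change. Go through the runs from the top, applying c) to each run with more than one scale. Passing to the next run only halves the scale, which is absorbed in the constants. We end with $O(L^{d-1})$ sets that are $1$-small, and each has $O(1)$ elements. ∎

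**Theorem 1.** Let $P\subset\mathbb R^n$ be a polytope given by $m$ real inequalities, and let $G$ be a $t$-small set of linear forms, $t\ge2$. Then

$$|N(P,G)|=O(m^{\lfloor n/2\rfloor}t^{n-1}).$$

If the forms involve only $x_1,\dots,x_d$, then $|N(P,G)|=O(m^{\lfloor n/2\rfloor}t^{d-1}\log^{O(1)}t)$.

**Proof:** Relax $P$ slightly, without changing $M(P)$, to make it full-dimensional. By (B), it is enough to bound $X=N(P,G)\cap S$ for one simplex $S$ of a triangulation. Add to all forms of $G$ one small form that makes them generic and breaks ties lexicographically. Lemma 5 then shows that $X$ is $t$-small.

Let $s_0,\dots,s_n$ be the barycentric coordinates of the slightly relaxed simplex. By symmetry it suffices to count the points of $X$ with $s_0\ge1/(n+1)$. Label such a point by the numbers $\lfloor\log s_i\rfloor$, $i=0,\dots,n-1$. The first takes $O(1)$ values, and by Lemma 1 each of the others takes $O(t)$ values. Suppose distinct points $x,y$ have the same label and $s_n(x)\ge s_n(y)$. Then $2x-y\in M(S)$, so $x$ cannot be a unique minimizer. This proves the first bound.

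For the second, enclose $X$ in a progression with integer generators $y_1,\dots,y_r$, and put

$$S'=\Big\{z\in\mathbb R^r:\ |z_i|\le2^{O(t)},\ \sum z_iy_i\in S\Big\}.$$

Let $\pi z$ consist of the first $d$ coordinates of $\sum z_iy_i$. By the lexicographic rule, the points of $X$ project to distinct vertices of $\operatorname{conv}\pi M(S')$. Apply Lemma 6 in dimension $r$. ∎

## 4. THE ALGORITHM

As in [1], the hypotheses are centroids. Verifying each of them in full would cost an extra factor $\log\beta$. Instead we verify a hypothesis with growing precision. By Theorem 1 a coarse check is cheap, and we shall see that failing only a fine check gives much information.

Assume for now that the $d$ variables are known, and number them first. An integer vector $u$ is *admissible* if all $|u_i|\le\beta$ and $u_i=0$ for $i>d$. At any moment, $U$ denotes the set of admissible vectors that agree with all answers so far. Put $q=2n+4$. A round consists of three steps.

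**Step 1.** If $|U|\le1$, stop. Otherwise find $W=\operatorname{conv}U$, its dimension $k\le n+1$ and its centroid $w$. Put $\omega(x)=\max_{u,u'\in W}(u(x)-u'(x))$.

**Step 2.** If some $x\in M(P)$ satisfies $\omega(x)>q|w(x)|$, ask about one such point and begin a new round.

**Step 3.** Otherwise split $M(P)$ into $M(P^+)$, where $w>0$, and $M(P^-)$, where $w\le0$. Each of $P^\pm$ is given by $m+1$ inequalities. Choose vertices $g_0,\dots,g_k$ of $W$ spanning a simplex of largest volume. For $t<\log\beta$ let

$$G_t=\Big\{w+\frac{2^{-t}}{kq}\sum_{i=1}^kz_i(g_i-g_0):\ z_i\in\mathbb Z,\ |z_i|\le2^{t+1}kq\Big\}.$$

For $t\ge\log\beta$ let $G_t$ be the set of all admissible vectors. For $t=2,4,8,\dots$ ask about all points of

$$T_t=N(P^+,G_t)\cup N(P^-,-G_t).$$

If some answer disagrees with $w$, begin a new round. If all agree and $t\ge\log\beta$, stop.

On stopping, output any element of $U$, if there is one.

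The output is correct whenever $f$ has an admissible representing vector. This is clear at Step 1. After a stop at Step 3, every $u\in U$ is positive at its minimizer on $M(P^+)$ and nonpositive at its maximizer on $M(P^-)$. Hence all $u\in U$ represent the same function.

The *level* of a round is the last value of $t$ used in it, or $1$ if it does not reach Step 3.

**Lemma 7.** Let a round of level $t$ be followed by another round with $U\ne\emptyset$, and let $W'$ be the new hull. Then $\operatorname{vol}_kW'\le2^{-\Omega(t)}\operatorname{vol}_kW$.

**Proof:** a) Suppose the round ends at Step 2 with the point $x$. The centroid has the classical property $w+(W-W)/(k+1)\subseteq W$. So there are $u^\pm\in W$ with $\pm u^\pm(x)>\omega(x)/q$. Contract $W$ towards $u^+$ and towards $u^-$ with ratio $1/q$. We have $u(x)>0$ on the first copy and $u(x)<0$ on the second. Either answer removes one copy, and hence a constant fraction of the volume.

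b) Suppose the round reaches Step 3, so that $\omega\le q|w|$ on $M(P)$. Put $\chi=\pm1$ on $M(P^\pm)$, and let $x$ be a point where the answer disagrees with $w$. If $w(x)=0$, then $\omega(x)=0$ and $U$ becomes empty. So $w(x)\ne0$. Since $\chi(x)u(x)\le0$ on $W'$, the copy of $W$ contracted towards $w$ with ratio $1/(2q)$ is removed. This settles the case of bounded $t$.

Let $t\ge4$ and $\varepsilon=2^{-t/2}$. Every $u\in W'$ satisfies $\chi u\ge0$ on $T_{t/2}$. By maximality of the simplex, each point of $W$ has the form $w+\sum\xi_i(g_i-g_0)$ with $|\xi_i|\le2$. Rounding these coordinates for the point $(1-\varepsilon)u+\varepsilon w$, we find $u'\in G_{t/2}$ with

$$|u'-(1-\varepsilon)u-\varepsilon w|\le\varepsilon|w|/2\quad\text{on }M(P).$$

Hence $\chi u'\ge0$ on $T_{t/2}$. That set contains minimizers of $\chi u'$ on both sides, so $\chi u'\ge0$ on all of $M(P)$. Since $\varepsilon\le1/4$, this gives $\chi u\ge-2\varepsilon|w|$ on $M(P)$. Thus $W'$ lies in the slab

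$$-2\varepsilon|w(x)|\le\chi(x)u(x)\le0 .$$

Also $\omega(x)\ge|w(x)|$, because $W$ contains both $w$ and $W'$. So the thickness of the slab is at most $2\varepsilon$ times the width of $W$. Any section of $W$, multiplied by the corresponding width, is at most $k\operatorname{vol}_kW$, as the two cones over the section show. Therefore $\operatorname{vol}_kW'\le2k\varepsilon\operatorname{vol}_kW$. ∎

The volume of a $k$-dimensional polytope with admissible vertices lies between $1/k!$ and $O(\beta^k)$. By Lemma 7, the levels of the rounds that preserve the dimension add up to $O(\log\beta)$, if the last round is left aside. There are $O(1)$ other rounds, and every level is at most $2\log\beta$. So the sum of all levels is $O(\log\beta)$.

Each $G_t$ is $t$-small, with constants depending only on $n$. By Theorem 1, a round of level $t$ asks $O(m^{\lfloor n/2\rfloor}t^{d-1}(\log\log\beta)^{\nu(n)})$ questions, and the last factor is absent when $d=n$. Since $\sum t^{d-1}\le(\sum t)^{d-1}$ for $d\ge2$, we obtain (1) and (2).

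All steps take polynomial time by (C). The set $U$ consists of the integer points of a polytope of polynomial size. Step 2 requires one integer program for each pair of vertices of $W$. To find $T_t$, list the vertices of $\operatorname{conv}M(P^\pm)$. A given vertex is the lexicographically first optimum for an element of $G_t$ exactly when the at most $n+1$ integer parameters of that element satisfy a system of linear inequalities, one for each other vertex.

It remains to drop the assumption that the variables are known. Run the algorithm for each of the $\binom nd$ choices. The estimates hold for every run, and at least one output represents $f$. While two outputs define different functions, find a point where they differ by (C), ask about it, and discard the wrong one. We arrive at the following result.

**Theorem 2.** Let $2\le d\le n$ be fixed. There is an algorithm that decodes $F_d(P,\beta)$ in time polynomial in $m$, $\log\alpha$ and $\log\beta$. The number of its questions is bounded by (2), and for $d=n$ by (1), independently of $\alpha$.

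## 5. LOWER BOUNDS

In this section $\pi$ is the projection onto the first $d$ coordinates.

**Lemma 8.** Let $\pi M(P)\subset[-k,k]^d$, $k\ge2$, and let $\beta$ exceed a suitable fixed power of $k$. Then decoding $F_d(P,\beta)$ requires at least as many questions as $\operatorname{conv}\pi M(P)$ has vertices.

**Proof:** By (A) applied to the cube $[-k,k]^d$, the function equal to $1$ exactly over a given vertex belongs to $F_d(P,\beta)$. If all answers are $0$, a question must be asked over every vertex. ∎

**Theorem 3.** Let $2\le d\le n<m$, and let $\beta$ be sufficiently large in terms of $m$. There is a polytope in $\mathbb R^n$, given by $m$ integer inequalities, for which decoding $F_d(P,\beta)$ requires $\Omega(m^{\lfloor n/2\rfloor}\log^{d-1}\beta)$ questions.

**Proof:** By [16], some $n$-polytope with at most $m$ facets has a planar projection with $\Omega(m^{\lfloor n/2\rfloor})$ vertices. Small perturbations do not decrease this number. So there are a simple rational polytope $P_0$ and a rational $d$-dimensional space $E$ of forms, in general position, such that $\Omega(m^{\lfloor n/2\rfloor})$ vertices of $P_0$ are unique minimizers of forms in $E$.

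Let $v$ be such a vertex, with edge directions $e_1,\dots,e_n$. Let $c^0$ span an extreme ray of the cone $\{c\in E:ce_i\ge0\text{ for all }i\}$. After renumbering, $c^0e_i=0$ exactly for $i<d$. Take a large integer $N$ and a prime $p\asymp N^{3/2}$. Let $\delta_1,\dots,\delta_{d-1}$ range over the powers of $16n^2$ between $N^{-1/(4n)}$ and $N^{-1/(8n)}$. For each of these $\Omega(\log^{d-1}N)$ choices, there is $c=c^0+o(1)$ in $E$ with $ce_i=\delta_i$ for $i<d$. Choose $\rho$ so that

$$\Delta=\Big\{Nv+\sum\xi_ie_i:\ \xi_i\ge0,\ \sum\xi_i\,ce_i\le\rho\Big\}$$

has volume $p/2$. The edges of $\Delta$ at $Nv$ tend to infinity and are $o(N)$. Thus $\Delta$ is a cap of $NP_0$ with $(1/2+o(1))p$ integer points. Its *core*, where all $\xi_i\,ce_i\ge\rho/(2n)$, contains a fraction $2^{-n}+o(1)$ of them. All cores are disjoint, since a point of a core determines $v$, and its ratios $\xi_i/\xi_n$ determine the $\delta_i$.

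Choose a congruence $ax\equiv a_0\pmod p$ uniformly at random. The integer points of $NP_0$ satisfy it pairwise independently, each with probability $1/p$. So with probability at least $2^{-n-2}-o(1)$, exactly one point of $\Delta$ satisfies it and that point lies in the core. Hence some congruence has $\Omega(m^{\lfloor n/2\rfloor}\log^{d-1}N)$ solutions in $NP_0$ that are unique minimizers, among all its solutions in $NP_0$, of forms in $E$.

The solutions of the congruence form a translate of a lattice. Using the Hermite normal form, parametrize it by $\mathbb Z^n$ so that the forms of $E$ depend on the first $d$ coordinates only. All numbers involved are $N^{O(1)}$. Take $N$ to be a small fixed power of $\beta$ and apply Lemma 8. ∎

We turn to the last factor in (2). A *scheme* is a finite system of real linear inequalities, strict or not, in integer variables, together with an ordered list of forms $c+tc'$ depending on a real parameter $t$. A *solution* is a point that is the unique lexicographic minimizer of the list for some $t$. The *size* of a scheme is the number of its variables and inequalities.

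We build schemes in stages. A stage adds variables and inequalities, and appends forms in the new variables to the list. If each stage has a unique minimizer once the earlier ones are fixed at theirs, then these minimizers together form a solution.

**Lemma 9.** Let $X_1,\dots,X_r$ be linear forms in the earlier variables that take positive values, and let $e_1,\dots,e_r$ be fixed dyadic rationals. Then $O(1)$ stages of size $O(1)$ produce a linear form with value $\asymp\prod X_i^{e_i}$. The new variables are bounded by a fixed power of $\max_i\max(2,X_i,1/X_i)$.

**Proof:** Embed the integers of a totally real cubic field in $\mathbb R^3$. Nonzero points $\eta$ of this lattice satisfy $|\eta_1\eta_2\eta_3|\ge1$, and $\eta_1$ determines $\eta$. Every axis-parallel box of sufficiently large volume contains a lattice point, because by Dirichlet's theorem multiplication by a unit makes its sides comparable.

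Minimize $\eta_1$ over the lattice points with positive coordinates. Under the constraints $\eta_2\le X$, $\eta_3\le X'$, the minimum is $\asymp1/(XX')$; here $X'=1$ is allowed. Under the constraints $\eta_2\le\eta_1$, $\eta_3\le X$, it is $\asymp X^{-1/2}$. These two operations generate all the required monomials. ∎

**Lemma 10.** Fix $J\ge1$. For $0\le j\le J$ and every sufficiently large integer $B$, there is a scheme of size $O(1)$ with the following property. Whenever $B^{2jB}\le H\le B^{3JB}$, it has $\Omega(B^jH)$ solutions with coordinates bounded by $2^H$. The constants depend only on $J$.

**Proof:** Let $\mathcal O=\mathbb Z[\sqrt2]\cong\mathbb Z^2$, with conjugation $y\mapsto\bar y$, and let $\lambda=3+2\sqrt2=1/\bar\lambda$. For $j=0$, minimize $ty+\bar y$ over $y\in\mathcal O$ with $y,\bar y>0$. Since $y\bar y\ge1$, the point $\lambda^i$ is the unique minimizer for $t=\lambda^{-2i}$.

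To pass from $j$ to $j+1$, we use a number $\theta$ whose digits are periodic on many nested stretches. Each stretch gives a very good approximation to $\theta$, and a copy of the old scheme is run on the multiples of that approximation.

a) *Blocks.* Let $D$ be the set of nonnegative integers with no digit $B-1$ in base $B$, and put $\theta=\sum_{s\in D}\lambda^{-s}$. A *block* is a pair $(a,h)$, where $h\ge B$ is a power of $B$ and $a\ge0$ is a multiple of $Bh$ with all digits at most $B-4$. Put $b=a+(B-1)h$. The intervals $[b-2h,b+h)$ of different blocks are disjoint: in an integer from such an interval, the highest digit exceeding $B-4$ identifies $h$, and the higher digits identify $a$.

For a block define

$$\xi=\sum_{s\in D,\ s<a}\lambda^{-s}+\frac{\lambda^{-a}}{1-\lambda^{-h}}\sum_{s\in D,\ s<h}\lambda^{-s}.$$

The expansions of $\xi$ and $\theta$ first differ at position $b$, where $\xi$ has the digit $1$. Also, $D$ misses $[a-h,a)$. Summing geometric series, we obtain

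$$\tfrac34\lambda^{-b}<\xi-\theta<\tfrac54\lambda^{-b},\qquad \tfrac12\lambda^{a-h}\le-\bar\xi\le\lambda^a.\tag{5}$$

The integer $\lambda^h+\lambda^{-h}-2=(\lambda^h-1)(1-\lambda^{-h})$ is a denominator for $\xi$. So there is a primitive vector $v_0=(k_0,k_0\xi)$ in $\mathbb Z\times\mathcal O\cong\mathbb Z^3$ with $1\le k_0\le\lambda^h$. For $v=(k,y)$ put

$$\ell_1(v)=k,\qquad\ell_2(v)=y-k\theta,\qquad\ell_3(v)=-\bar y .$$

All three forms are positive at $v_0$. We need the following property.

(∗) *If the box $|\ell_i|\le X_i$ $(i=1,2,3)$ contains $v_0$ and $4X_1^2X_2X_3<1$, then all its lattice points are integer multiples of $v_0$.*

Indeed, for a point $(k,y)$ of the box, the element $\delta=k_0y-k\,k_0\xi$ of $\mathcal O$ satisfies $|\delta|\le2X_1X_2$ and $|\bar\delta|\le2X_1X_3$. So $\delta=0$.

b) *Selecting a block.* List the numbers $b\pm h$ of all blocks as $\mu_1<\mu_2<\cdots$. Consecutive terms differ by at least $B$, and each block contributes $\mu_i,\mu_{i+1}$ with $i$ odd. Choosing partial quotients one at a time, we find $\zeta\in(0,1)$ whose convergents $p_i/q_i$ have $q_i\asymp\lambda^{\mu_i/2}$. For odd $i$ we have $0<p_i-q_i\zeta\asymp1/q_{i+1}$.

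The first stage minimizes $tq+r$ over integers $p,q$ with $q>0$ and $r=p-q\zeta>0$. Neither this stage nor the later ones depend on the block. Fix a block and let

$$\tfrac12\lambda^{-b}\le t\le2\lambda^{-b}.\tag{6}$$

The convergent with $\mu_i=b-h$ has value $\sigma\asymp\lambda^{-(b+h)/2}$. Two feasible points of value at most $\sigma$ have determinant at most $\sigma^2/t\asymp\lambda^{-h}$ in absolute value, so they are proportional when $B$ is large. Thus this convergent is the unique minimizer. It satisfies $q/r\asymp\lambda^b$ and $qr\asymp\lambda^{-h}$.

c) *Finding $v_0$ and its multiples.* By Lemma 9 we obtain forms

$$X_1\asymp\lambda^{2h},\qquad X_2\asymp\lambda^{2h-b},\qquad X_3\asymp\lambda^{b-7h}.$$

The next stage minimizes $\ell_1(v)$ over $v\in\mathbb Z\times\mathcal O$ with $\ell_1(v)>0$ and $|\ell_i(v)|\le X_i$. For large $B$ this box contains $v_0$ by (5), and $X_1^2X_2X_3\asymp\lambda^{-h}$. By (∗) the minimizer is $v_0$.

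Put $\psi=\ell_1(v)^2\ell_2(v)\ell_3(v)$. By (5), $\psi\le2\lambda^{-(B-5)h}$ at $v_0$. Lemma 9 yields forms $Y_i\asymp\psi^{-1/8}\ell_i(v)$, and $Y_1^2Y_2Y_3\asymp\psi^{1/2}$. For large $B$, the box $|\ell_i|\le Y_i$ contains $zv_0$ for all integers $|z|\le2^{Bh/4}$, since $\log\lambda>2.5$. By (∗), it contains no lattice points other than multiples of $v_0$.

d) *Inserting the old scheme.* For each variable $z_i$ of the old scheme, introduce $w_i\in\mathbb Z\times\mathcal O$ confined to the last box. Then $w_i=z_iv_0$ with $z_i$ an integer. Replace each old inequality $\sum A_iz_i\le A_0$ by $\sum A_i\ell_1(w_i)\le A_0\ell_1(v)$, and treat strict ones likewise. Replace each old form $\sum(c_i+t'c_i')z_i$ by

$$\sum_i\Big(\varepsilon c_i\,\ell_1(w_i)+c_i'\big(t\,\ell_1(w_i)-\ell_2(w_i)\big)\Big).$$

At $t=\xi-\theta+\varepsilon t'$, this equals $\varepsilon k_0$ times the old form. Only finitely many blocks and old solutions will be used. By (5), one small $\varepsilon>0$ ensures (6) for all of them.

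Thus a block and an old solution bounded by $2^{Bh/4}$ give a new solution. Different pairs give different solutions. Their coordinates are bounded by $2^{Cb}$, where $C\ge1$ is a constant.

e) *Counting.* Let $B^{2(j+1)B}\le H\le B^{3JB}$, and take $h=B^i$ with $2jB<i\le2jB+B$. For large $B$ we have $Bh\le H/(2C)$, so every block with $a\le H/(2C)$ has $Cb\le H$. These $a$ have at most $3JB$ digits, and $(1-3/B)^{3JB}=\Omega(1)$. Hence there are $\Omega(H/(Bh))$ such blocks. By induction each gives $\Omega(B^j\cdot Bh)$ solutions. Summing over the $B$ values of $h$, we get $\Omega(B^{j+1}H)$ solutions. ∎

Given a large integer $H$, take the largest $B$ with $B^{2JB}\le H$. Then $H\le B^{3JB}$ and $B=\Omega(\log H/\log\log H)$. Lemma 10 provides a scheme of bounded size with

$$R=\Omega\big(H(\log H/\log\log H)^J\big)$$

solutions in the cube of radius $2^H$. Let $Z$ be the set of its feasible points in this cube. By (A), $Z$ is defined by $O(1)$ nonstrict integer inequalities with coefficients $2^{O(H)}$.

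Since $Z$ is finite, a sum with rapidly decreasing weights turns the list of forms into a single form $c+tc'$. Each of the $R$ solutions is its unique minimizer on $Z$ for some $t$. Perturb $c'$ so that it is injective on $Z$. Once the signs of $c'$ on $Z-Z$ are fixed, eliminating $t$ expresses this property by strict inequalities of degree at most two in $(c,c')$, with integer coefficients $2^{O(H)}$.

We now use the following result of [17]. A solvable system of strict polynomial inequalities of bounded degree in boundedly many variables, with integer coefficients of bit length $O(H)$, has a rational solution of bit length $O(H)$. So $c$ and $c'$ can be taken integer and of size $2^{O(H)}$.

Define $P$ by the inequalities for $z^{(1)},\dots,z^{(d-1)}\in Z$ together with the equations

$$x_1=\sum_{i=1}^{d-1}cz^{(i)},\qquad x_{i+1}=c'z^{(i)}\quad(i=1,\dots,d-1).$$

Every tuple of solutions is the unique minimizer of some form $x_1+\sum t_ix_{i+1}$. Hence $\operatorname{conv}\pi M(P)$ has at least $R^{d-1}$ vertices. Take $J=j+1$, let $H$ be a small constant multiple of $\log\beta$, and apply Lemma 8. This proves the last result.

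**Theorem 4.** For any integers $d\ge2$ and $j\ge1$ there are $n$ and $m$ with the following property. For every sufficiently large $\beta$ there is a polytope $P\subset\mathbb R^n$, given by $m$ inequalities with integer coefficients bounded by $\beta$, for which decoding $F_d(P,\beta)$ requires at least $\log^{d-1}\beta\,(\log\log\beta)^j$ questions.
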